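# A short proof of the rate of convergence of penalized least squares estimates for pricing American options

Claude

*Autonomous unpublished manuscript*

**Abstract**

Monte Carlo pricing of an American option with finitely many exercise dates is considered, where the continuation values are estimated by penalized least squares and the parameters are selected by splitting the sample. Kohler and Krzyżak bounded the $L_2$ error of this method under a local entropy condition. We give a short and self-contained proof of their theorem. It consists of one oracle inequality, applied twice at each exercise date, and the only deviation inequalities it takes for granted are Chebyshev's inequality and Hoeffding's inequality for random signs. The proof also yields a finite sample bound under a weaker entropy condition.

*AMS classification:* Primary 62G08, 91G60; secondary 60G40, 65C05.

*Key words and phrases:* American options, chaining, complexity penalties, nonparametric regression, rate of convergence, regression based Monte Carlo methods, symmetrization.

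## 1 Introduction

American options on several stocks are commonly priced by combining simulation with regression. Let the market be described by an $\mathbb{R}^d$-valued Markov process $X_0,\dots,X_T$, and let $f_t(X_t)$ be the discounted payoff at time $t$. The price of the option is the supremum of $\mathbf{E}f_\tau(X_\tau)$ over all stopping times $\tau\le T$. For nonnegative payoffs it is attained by exercising as soon as $f_t(X_t)\ge q_t(X_t)$, where the continuation values $q_t$ are given by $q_T=0$ and

$$q_t(x)=\mathbf{E}\big\{\max\{f_{t+1}(X_{t+1}),q_{t+1}(X_{t+1})\}\,\big|\,X_t=x\big\}\qquad(0\le t<T).\tag{1}$$

Only this recursion will be used below, and the sign of $f_t$ plays no role.

By (1), the $q_t$ can be estimated backwards in time from simulated paths. Tsitsiklis and Van Roy (1999) and, with a different recursion, Longstaff and Schwartz (2001) did this by linear regression. For more general function spaces see, e.g., Egloff (2005), Kohler (2008) and Zanger (2020). Theorem 1 in Kohler and Krzyżak (2009) gives one error bound for arbitrary function spaces and penalties, which covers neural networks and smoothing splines among others.

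The original proof of that theorem, which is the only one known to us, regards the error made at time $t+1$ as a measurement error in the data at time $t$. It passes through a deterministic lemma, a fixed design bound based on Corollary 8.3 in van de Geer (2000), a random design bound based on Theorem 19.2 in Györfi et al. (2002), and a lemma on sample splitting. These are combined in seven steps, four of which use Bernstein's inequality. Other general methods for bounds of this type rest on Talagrand's inequality (Bartlett, Bousquet and Mendelson (2005); cf. Duan, Jin and Li (2021) for backward recursions) or on an exponential Efron–Stein inequality (Kanade, Rebeschini and Vaškevičius (2022)).

In this article we prove the theorem without any of these results. Given the estimate at time $t+1$, the data at time $t$ are independent and identically distributed. Their regression function is not $q_t$, but we center the squared loss at $q_t$ all the same. The inherited error then enters only through the expected loss of a single function. Next we subtract a fraction of the squared distance to $q_t$ from the loss. The result is still Lipschitz continuous, and one chaining argument for it handles the noise, the randomness of the design and the penalty together. This gives an oracle inequality which contains no empirical norms, so it can be applied to the learning sample and to the testing sample in turn with nothing to convert in between.

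The individual devices are known, and our contribution is the way they are combined. Ghost samples go back to Vapnik and Chervonenkis (1971) and the entropy integral to Dudley (1967). Peeling with respect to both distance and penalty is used as in van de Geer (2001) and Kohler and Krzyżak (2009), and the latter also view sample splitting as least squares over a finite set. Conditioning on the previous estimate is standard in fitted value iteration (cf. Munos and Szepesvári (2008)). Shifted empirical processes are due to Wegkamp (2003) and Lecué and Mitchell (2012), and the process in our Lemma 1 is an offset Rademacher process in the sense of Liang, Rakhlin and Sridharan (2015). Closest to our argument are Lemma 6 and Corollary 7 in Zhivotovskiy and Hanneke (2016). The first two steps in the proof of our Lemma 2 adapt their symmetrization to a penalized loss whose mean may be negative.

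**1.1 Notation.** We write $T_\beta w=\max\{-\beta,\min\{\beta,w\}\}$ for truncation at height $\beta$, and $\log$ for the natural logarithm. For points $x_1^m=(x_1,\dots,x_m)$ in $\mathbb{R}^d$ put $\|g\|_m^2=\frac1m\sum_{i=1}^m g(x_i)^2$. The covering number $\mathcal N_2(u,\mathcal F,x_1^m)$ is the least number of open $\|\cdot\|_m$-balls of radius $u$, with arbitrary centers, that cover $\mathcal F$. Random signs are independent random variables uniformly distributed on $\{-1,1\}$. As in Kohler and Krzyżak (2009), $a_n=O_{\mathbf P}(b_n)$ means that $\mathbf P\{a_n>c\,b_n\}\to0$ for some fixed $c$, which is stronger than boundedness in probability.

**1.2 Outline of the paper.** Section 2 recalls the estimate and Section 3 states the results. The complete proof is in Section 4.

## 2 Definition of the estimate

Let $n\ge2$, $n_l=\lceil n/2\rceil$, $n_v=n-n_l$ and $\beta_n>0$. For each $p$ in a finite set $\mathcal P_n$ we are given a set $\mathcal G_p$ of measurable functions $g:\mathbb{R}^d\to\mathbb{R}$ and penalties $pen_p^2(g)\ge0$, both of which may depend on $n$. Each date $t<T$ has its own $n$ simulated paths $(X^{(t)}_{i,s})_{s=0,\dots,T}$, $i=1,\dots,n$. All $nT$ paths are independent copies of the Markov process.

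Start with $\hat q_{n,T}=0$. Once $\hat q_{n,t+1}$ is known, form the responses

$$\hat Y_{i,t}=\max\big\{f_{t+1}(X^{(t)}_{i,t+1}),\ \hat q_{n,t+1}(X^{(t)}_{i,t+1})\big\}.$$

The learning sample provides one candidate for each $p\in\mathcal P_n$, namely $\hat q^{(p)}_{n_l,t}=T_{\beta_n}\tilde q^{(p)}_{n_l,t}$, where

$$\tilde q^{(p)}_{n_l,t}=\arg\min_{g\in\mathcal G_p}\Big(\frac1{n_l}\sum_{i=1}^{n_l}|g(X^{(t)}_{i,t})-\hat Y_{i,t}|^2+pen_p^2(g)\Big).$$

The estimate $\hat q_{n,t}$ is the candidate with the smallest testing error

$$\frac1{n_v}\sum_{i=n_l+1}^{n}|\hat q^{(p)}_{n_l,t}(X^{(t)}_{i,t})-\hat Y_{i,t}|^2 .$$

As usual, the minimizers are assumed to exist and to be chosen measurably.

## 3 Theoretical results

### 3.1 Main result

Given a set of functions $\mathcal G$ with penalty $pen^2$, a height $\beta$ and points $x_1^m$, define the local entropy around a function $q$ by

$$H_q(u,\eta)=\log\mathcal N_2\Big(u,\ \big\{T_\beta g-q:\ g\in\mathcal G,\ \|T_\beta g-q\|_m^2\le4\eta,\ pen^2(g)\le4\eta\big\},\ x_1^m\Big).$$

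The entropy of the empty set is read as zero, and so is an integral whose lower limit exceeds its upper limit.

In this section $p_n\in\mathcal P_n$ is arbitrary, and $H_q$ refers to $\mathcal G=\mathcal G_{p_n}$, $pen^2=pen^2_{p_n}$, $\beta=\beta_n$ and $m=n_l$. The error of the estimate and the penalized approximation error at time $t$ are

$$e_t=\int|\hat q_{n,t}-q_t|^2\,d\mathbf P_{X_t},\qquad A_t=\inf_{g\in\mathcal G_{p_n},\,\|g\|_\infty\le\beta_n}\Big(pen^2_{p_n}(g)+\int|g-q_t|^2\,d\mathbf P_{X_t}\Big).$$

The constants $c_1,c_2,c_3$ below are left unspecified in the original statement. We prove it for all positive values.

**Theorem 1** (Kohler and Krzyżak (2009)). *Let $|f_t|\le L$ for all $t$, where $1\le L\le\beta_n$ and $\beta_n\to\infty$. Let $|\mathcal P_n|\to\infty$ and $|\mathcal P_n|/n^r\to0$ for some $r>0$. Let $\delta_n>c_1/n$ decrease to zero in such a way that $n\delta_n/(\beta_n^2\log n)\to\infty$. Suppose that*

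$$c_2\int_{c_3\eta/\beta_n^2}^{\sqrt{48\eta}}\sqrt{H_q(u,\eta)}\,du\le\frac{\sqrt{n_l}\,\eta}{\beta_n^2}\tag{2}$$

*for all $\eta\ge\delta_{n_l}/6$, all $q\in\mathcal G_{p_n}\cup\{q_0,\dots,q_{T-1}\}$ and all $x_1,\dots,x_{n_l}\in\mathbb{R}^d$. Then*

$$e_t=O_{\mathbf P}\Big(\delta_{n_l}+\max_{t\le s<T}A_s\Big)\qquad(0\le t<T).\tag{3}$$

We obtain this from the following finite sample version.

**Theorem 2.** *Let $|f_t|\le\beta_n$ for all $t$, and let $\delta>0$ satisfy $\delta\ge512^2\beta_n^2\log|\mathcal P_n|/n_v$. Suppose that each $q\in\{q_0,\dots,q_{T-1}\}$ satisfies*

$$\int_{\eta/(512\beta)}^{\sqrt\eta}\sqrt{H_q(u,\eta)}\,du\le\frac{\sqrt m\,\eta}{512\,\beta}\qquad\text{for all }\eta\ge\delta\text{ and all }x_1,\dots,x_m\in\mathbb{R}^d.\tag{4}$$

*Then, with probability at least $1-c_4T\beta_n^2/(n\delta)$, where $c_4$ is an absolute constant,*

$$e_t\le385^{\,T-t}\Big(\delta+\max_{t\le s<T}A_s\Big)\qquad(0\le t<T).$$

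### 3.2 Application to least squares estimates

Condition (4) has $\beta_n$ where (2) has $\beta_n^2$. As a result, the next bound has the factor $\beta_n^2$, compared with $\beta_n^4$ in Corollary 1 of Kohler and Krzyżak (2009).

**Corollary 1.** *Let $\beta_n\ge1$ and $|f_t|\le\beta_n$ for all $t$. Let $D_n\to\infty$ be an upper bound on $\log|\mathcal P_n|$ and, for all $x_1^{n_l}$, on $\log\mathcal N_2(1/n,\{T_{\beta_n}g:g\in\mathcal G_{p_n}\},x_1^{n_l})$. Then*

$$e_t=O_{\mathbf P}\Big(\frac{\beta_n^2D_n}{n}+\max_{t\le s<T}A_s\Big)\qquad(0\le t<T).$$

**Proof.** Take $\delta=512^2\beta_n^2D_n/n_v$. For large $n$ the lower limit in (4) exceeds $1/n$, so the integral is at most $\sqrt{\eta D_n}\le\sqrt{n_l}\,\eta/(512\beta_n)$. Hence Theorem 2 applies, with exceptional probability $O(1/D_n)$. $\square$

### 3.3 Remarks

**Remark 1.** The assumptions of Theorem 2 remain true when $\delta$ is increased, and $e_t\le4\beta_n^2$. For $\delta\le\beta_n^2$, integrating the tail bound from $\delta$ to $\beta_n^2$ therefore gives

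$$\mathbf E\,e_t\le385^{\,T-t}\Big(\delta+\max_{t\le s<T}A_s+\frac{c_4T\beta_n^2}{n}\log\frac{\beta_n^2}{\delta}\Big).$$

In the setting of Theorem 1, with $\delta=\delta_{n_l}$, the last term is $o(\delta_{n_l})$. So (3) also holds in expectation.

**Remark 2.** Kohler and Krzyżak (2009) formulate their auxiliary lemmas for sub-Gaussian noise and arbitrary measurement errors. Theorem 1 does not need this generality, and we do not reprove those lemmas.

## 4 Proofs

In Subsections 4.1 and 4.2 we fix $m\in\mathbb N$, $\beta,\delta>0$, a measurable function $q:\mathbb{R}^d\to[-\beta,\beta]$ and a set $\mathcal G$ with penalty $pen^2$. For $0\le a\le1$, any function $g$ and $z=(x,y)\in\mathbb{R}^d\times[-\beta,\beta]$ define the shifted loss

$$\ell_a(g,z)=|T_\beta g(x)-y|^2-|q(x)-y|^2-a\,|T_\beta g(x)-q(x)|^2 .$$

Its derivative with respect to $w=T_\beta g(x)$ is $2((1-a)w+aq(x)-y)\in[-4\beta,4\beta]$. Since truncation does not increase distances, we have for all functions $g,h$

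$$\ell_a(q,z)=0,\qquad\ell_a(T_\beta g,z)=\ell_a(g,z),\qquad|\ell_a(g,z)-\ell_a(h,z)|\le4\beta\,|g(x)-h(x)|.\tag{5}$$

### 4.1 A lemma for fixed design

We use the inequality of Hoeffding (1963) in the following form: if $\epsilon_1,\dots,\epsilon_m$ are random signs, $v,\sigma>0$ and $\sum_i\alpha_i^2\le\sigma^2$, then $\mathbf P\{\sum_i\epsilon_i\alpha_i>v\}\le\exp(-v^2/(2\sigma^2))$.

**Lemma 1.** *Assume (4). Fix $z_i=(x_i,y_i)\in\mathbb{R}^d\times[-\beta,\beta]$ for $i=1,\dots,m$, let $\epsilon_1,\dots,\epsilon_m$ be random signs, and put $\theta=\exp(-m\delta/(c_5\beta^2))$ with $c_5=3\cdot10^5$. Then, with probability at least $1-4\theta$,*

$$\frac1m\sum_{i=1}^m\Big(\epsilon_i\,\ell_{1/4}(g,z_i)-\frac14|T_\beta g(x_i)-q(x_i)|^2\Big)\le\frac{pen^2(g)+\delta}{4}\qquad\text{for all }g\in\mathcal G.$$

**Proof.** Write $S(g)=\frac1m\sum_i\epsilon_i\ell_{1/4}(g,z_i)$. If $\|g-h\|_m\le u$, then (5) together with the inequalities of Cauchy–Schwarz and Hoeffding gives

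$$|S(g)-S(h)|\le4\beta u\qquad\text{and}\qquad\mathbf P\{S(g)-S(h)>v\}\le\exp\Big(-\frac{mv^2}{32\beta^2u^2}\Big).\tag{6}$$

Let $\mathcal G(\eta)=\{g\in\mathcal G:\|T_\beta g-q\|_m^2\le4\eta,\ pen^2(g)\le4\eta\}$. We claim that for $\eta\ge\delta$

$$\mathbf P\big\{S(g)>\eta/4\text{ for some }g\in\mathcal G(\eta)\big\}\le\sum_{k\ge1}\theta^{\,k^2\eta/\delta}.\tag{7}$$

We may assume that $\mathcal G(\eta)$ is not empty. Put $u_k=2^{1-k}\sqrt\eta$, and let $K\ge0$ be the first index with $u_K\le\eta/(128\beta)$. Let $\mathcal C_0=\{q\}$, and for $1\le k\le K$ let $\mathcal C_k$ be the set of centers of a smallest $u_k$-cover of $\{T_\beta g:g\in\mathcal G(\eta)\}$. The numbers $N_k=|\mathcal C_k|$ are nondecreasing. For $1\le k\le K$ the interval $[u_{k+1},u_k]$ has length $u_k/2$, and it lies in the range of integration in (4) because $u_{k+1}=u_{k-1}/4>\eta/(512\beta)$. On this interval $H_q(u,\eta)\ge\log N_k$. Hence

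$$\sum_{k=1}^Ku_k\sqrt{\frac{\log N_k}{m}}\le\frac{\eta}{256\,\beta}.\tag{8}$$

Call a pair $(h,h')\in\mathcal C_k\times\mathcal C_{k-1}$ *bad* if $\|h-h'\|_m\le3u_k$ and

$$S(h)-S(h')>v_k:=24\,\beta u_k\sqrt{\frac{\log N_k}{m}}+\frac{k2^{-k}\eta}{16}.$$

By (6), a bad pair exists at level $k$ with probability at most

$$N_k^2\exp\Big(-\frac{mv_k^2}{288\,\beta^2u_k^2}\Big)\le N_k^2\exp\Big(-2\log N_k-\frac{k^2m\eta}{288\cdot1024\,\beta^2}\Big)\le\theta^{\,k^2\eta/\delta}.$$

Suppose that there is no bad pair, and let $g\in\mathcal G(\eta)$. For $0\le k\le K$ choose $h_k\in\mathcal C_k$ with $\|T_\beta g-h_k\|_m\le u_k$. Then $S(h_0)=0$ and $\|h_k-h_{k-1}\|_m\le3u_k$. From (6), (8) and $\sum_{k\ge1}k2^{-k}=2$ we get

$$S(g)=S(T_\beta g)-S(h_K)+\sum_{k=1}^K\big(S(h_k)-S(h_{k-1})\big)\le4\beta u_K+\sum_{k=1}^Kv_k\le\frac\eta{32}+\frac{3\eta}{32}+\frac\eta8=\frac\eta4 .$$

This proves (7).

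Now apply (7) with $\eta=4^j\delta$ for $j=0,1,\dots$. We may assume $\theta\le1/2$. Since $4^jk^2\ge j+k$, the exceptional events have total probability at most $\theta/(1-\theta)^2\le4\theta$. Given $g\in\mathcal G$ with finite penalty, take the smallest of these $\eta$ with $g\in\mathcal G(\eta)$. Either $\eta=\delta$ or $g\notin\mathcal G(\eta/4)$. So outside the exceptional events

$$4S(g)\le\eta\le\delta+\|T_\beta g-q\|_m^2+pen^2(g).\qquad\square$$

### 4.2 A result for random design regression

In this subsection $Z=(X,Y)$ and $Z_i=(X_i,Y_i)$, $i=1,\dots,m$, are independent and identically distributed with values in $\mathbb{R}^d\times[-\beta,\beta]$, and $\|\cdot\|$ is the norm of $L_2(\mathbf P_X)$. The function $q$ need not be the regression function.

**Lemma 2.** *Assume (4), and let $\tilde g$ minimize $\frac1m\sum_{i=1}^m|g(X_i)-Y_i|^2+pen^2(g)$ over $\mathcal G$. Put*

$$A=\inf_{g\in\mathcal G,\,\|g\|_\infty\le\beta}\big(\|g-q\|^2+pen^2(g)\big)\qquad\text{and}\qquad b=\big\|\mathbf E\{Y|X=\cdot\}-q\big\| .$$

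*Then, with probability at least $1-c_6\beta^2/(m\delta)$, where $c_6=8c_5+64$,*

$$\|T_\beta\tilde g-q\|^2\le5A+64\,(b^2+\delta).$$

**Proof.** Let $Z_i'=(X_i',Y_i')$, $i=1,\dots,m$, be an independent copy of the sample, and write

$$R_a(g)=\frac1m\sum_{i=1}^m\ell_a(g,Z_i),\qquad R_a'(g)=\frac1m\sum_{i=1}^m\ell_a(g,Z_i').$$

*Step 1. For fixed $g$ and $a$, and $h=T_\beta g-q$, we have with probability at least $1-32\beta^2/(m\delta)$*

$$\big|R_a(g)-(1-a)\|h\|^2\big|\le\tfrac14\|h\|^2+8b^2+\delta.\tag{9}$$

Indeed, $\ell_a(g,Z)=(1-a)h(X)^2-2h(X)(Y-q(X))$. So the mean of $R_a(g)$ differs from $(1-a)\|h\|^2$ by at most $2b\|h\|\le\|h\|^2/8+8b^2$. By (5) its variance is at most $16\beta^2\|h\|^2/m$. Since $(\|h\|^2/8+\delta)^2\ge\delta\|h\|^2/2$, Chebyshev's inequality shows that $R_a(g)$ deviates from its mean by more than $\|h\|^2/8+\delta$ with probability at most $32\beta^2/(m\delta)$.

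*Step 2. With probability at least $1-8\theta$,*

$$R'_{1/2}(\tilde g)\le R_0(\tilde g)+pen^2(\tilde g)+\delta.\tag{10}$$

Take random signs $\epsilon_i$ independent of both samples, and exchange $Z_i$ and $Z_i'$ whenever $\epsilon_i=-1$. This preserves the joint distribution, so it suffices to prove the claim for the exchanged samples and the estimate computed from them. Checking the cases $\epsilon_i=\pm1$ shows that, for every $g$, the exchange turns $R'_{1/2}(g)-R_0(g)$ into

$$\frac1m\sum_{i=1}^m\Big(\epsilon_i\,\ell_{1/4}(g,Z_i')-\frac14|T_\beta g(X_i')-q(X_i')|^2\Big)+\frac1m\sum_{i=1}^m\Big(-\epsilon_i\,\ell_{1/4}(g,Z_i)-\frac14|T_\beta g(X_i)-q(X_i)|^2\Big).$$

Given the original samples, Lemma 1 applies to each of the two sums. With conditional probability at least $1-8\theta$ their total is at most $(pen^2(g)+\delta)/2$ for all $g\in\mathcal G$, and in particular for the estimate.

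*Step 3. Conclusion.* We may assume $A<\infty$. Fix $g^*\in\mathcal G$ with $\|g^*\|_\infty\le\beta$ and $\|g^*-q\|^2+pen^2(g^*)\le A+\delta$. Then

$$\begin{aligned}
\tfrac14\|T_\beta\tilde g-q\|^2-8b^2-\delta&\le R'_{1/2}(\tilde g)\\
&\le R_0(\tilde g)+pen^2(\tilde g)+\delta\\
&\le R_0(g^*)+pen^2(g^*)+\delta\\
&\le\tfrac54(A+\delta)+8b^2+2\delta
\end{aligned}$$

outside an event of probability at most $64\beta^2/(m\delta)+8\theta\le c_6\beta^2/(m\delta)$. The first inequality is (9) for the second sample, conditionally on the first. The second is (10). The third holds because $\tilde g$ is a minimizer, $T_\beta g^*=g^*$, and truncation does not increase the distance to $Y_i\in[-\beta,\beta]$. The fourth is (9) for $g^*$. Rearranging gives $\|T_\beta\tilde g-q\|^2\le5A+64b^2+17\delta$. $\square$

### 4.3 Proof of Theorems 1 and 2

**Proof of Theorem 2.** By (1), all $q_t$ are bounded in absolute value by $\beta_n$. Fix $t<T$ and condition on the paths belonging to later dates. This fixes $\hat q_{n,t+1}$ and $e_{t+1}$, and the pairs $(X^{(t)}_{i,t},\hat Y_{i,t})$ become independent copies of

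$$(X,Y)=\big(X_t,\ \max\{f_{t+1}(X_{t+1}),\hat q_{n,t+1}(X_{t+1})\}\big),$$

where $|Y|\le\beta_n$. We use Lemma 2 with $q=q_t$ and $\beta=\beta_n$. By (1), Jensen's inequality and $|\max\{w,u\}-\max\{w,v\}|\le|u-v|$,

$$b^2\le\mathbf E\big|Y-\max\{f_{t+1}(X_{t+1}),q_{t+1}(X_{t+1})\}\big|^2\le e_{t+1}.$$

For the learning sample and $\mathcal G=\mathcal G_{p_n}$, Lemma 2 therefore gives

$$\int|\hat q^{(p_n)}_{n_l,t}-q_t|^2\,d\mathbf P_{X_t}\le5A_t+64\,(e_{t+1}+\delta),\tag{11}$$

except with probability at most $c_6\beta_n^2/(n_l\delta)$.

Now condition on the learning sample as well. Then $\hat q_{n,t}$ is the least squares estimate, with penalty zero and $m=n_v$, over the fixed set $\mathcal G=\{\hat q^{(p)}_{n_l,t}:p\in\mathcal P_n\}$ of functions bounded by $\beta_n$. This set satisfies (4), because for $\eta\ge\delta$ the integral is at most $\sqrt{\eta\log|\mathcal P_n|}\le\sqrt{n_v}\,\eta/(512\beta_n)$. So Lemma 2 gives

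$$e_t\le5\int|\hat q^{(p_n)}_{n_l,t}-q_t|^2\,d\mathbf P_{X_t}+64\,(e_{t+1}+\delta),\tag{12}$$

except with probability at most $c_6\beta_n^2/(n_v\delta)$.

Both probability bounds are nonrandom, so they hold unconditionally. Since $n_l\ge n/2$ and $n_v\ge n/3$, inequalities (11) and (12) hold for all $t<T$ with probability at least $1-c_4T\beta_n^2/(n\delta)$, where $c_4=5c_6$. On this event $e_t\le384\,(A_t+\delta+e_{t+1})$ for all $t<T$. As $e_T=0$, it follows that

$$e_t\le\sum_{s=t}^{T-1}384^{\,s-t+1}(A_s+\delta)\le385^{\,T-t}\Big(\delta+\max_{t\le s<T}A_s\Big).\qquad\square$$

**Proof of Theorem 1.** Take $\delta=\delta_{n_l}\ge\delta_n$, so that $n\delta/(\beta_n^2\log n)\to\infty$. For large $n$ we have $\log|\mathcal P_n|\le r\log n$, and hence $\delta\ge512^2\beta_n^2\log|\mathcal P_n|/n_v$. For large $n$ we also have $\beta_n\ge512\max\{c_3,1/c_2\}$. Then the range of integration in (4) is contained in that in (2), and $1/(c_2\beta_n^2)\le1/(512\beta_n)$, so (2) implies (4). Theorem 2 now yields (3), because $\beta_n^2/(n\delta)\to0$. $\square$
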